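\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bTheta}{{\boldsymbol{\Theta}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Br}{D_{\calR}^{f_\bbeta^*}}

\begin{document}
\title{A Short Proof of the Convergence Rate of Regularized Maximum Likelihood in the Random Coefficients Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the random coefficients model $Y_i=\bbeta_i^\top\bX_i$ with $d$ regressors, Dunker, Mendoza and Reale estimate the density of $\bbeta_i$ by regularized maximum likelihood. Their main theorem states the rate $\lambda(n^{-1/2})$ under a variational source condition with index function $\lambda$ and a Sobolev condition of order $s>(d+1)/2$. Its proof cites a result for a likelihood with a positive offset, which rests on a Talagrand-type inequality and a composition theorem in Sobolev spaces. We prove the rate with offset, for every $s>(d+1)/2$, from convexity and the variance of one sample mean. A short covering argument gives the rate without offset for $s\ge d+1$. Some qualification of the original statement is necessary: we show that without offset it is false for $s<(d+2)/2$.
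\end{abstract}

\section{Introduction}\label{sec:intro}

Individuals often respond differently to the same covariates, for reasons that are not recorded in the data. The linear random coefficients model describes this by giving each individual its own regression coefficients,
\begin{equation}\label{eqn:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}=\bbeta_i^\top\bX_i ,
\end{equation}
where $\bX_i=(1,X_{1i},\ldots,X_{di})^\top$ is independent of $\bbeta_i$. The density $f_\bbeta$ of the coefficients has to be recovered from $n$ i.i.d.\ pairs $(Y_i,\bX_i)$.

\citet{DMR:21} do this by minimizing the negative log-likelihood plus a convex penalty $\alpha\calR$. Their main result, Theorem 3, bounds the expected Bregman distance of the minimizer by
\begin{equation}\label{eqn:claim}
\E\big[\Br(\hat f_\alpha,f_\bbeta)\big]=\mathcal O\big(\lambda(n^{-1/2})\big).
\end{equation}
Here $\lambda$ is the index function of a variational source condition, and the Radon transforms of the candidate densities lie in a Sobolev space $H^s$ with $s>\frac{d+1}2$. The proof is a reference to Theorem 4.3 of \citet{WH:12}. That theorem adds an offset $\sigma>0$ inside the logarithms of both the likelihood and the source condition, whereas \eqref{eqn:claim} is stated with $\sigma=0$.

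In this paper we give an elementary proof of \eqref{eqn:claim} for all $\sigma>0$ and all $s>\frac{d+1}2$, with arbitrary convex penalty, concave index function and design. This covers every case of \eqref{eqn:claim} that the cited argument establishes. We also prove \eqref{eqn:claim} for $\sigma=0$ if $s\ge d+1$, or if the reciprocal of the true data density is integrable. The statement exactly as printed cannot be proved, since we give a counterexample for $\sigma=0$ and each $s\in(\frac{d+1}2,\frac{d+2}2)$. We do not settle the general case of $\sigma=0$ with $\frac{d+2}2\le s<d+1$.

The nonparametric study of model \eqref{eqn:model} goes back to \citet{Beran1992} and \citet{Beran1996}. Rates for other estimators under various conditions on the design are given in \citet{hoderlein2010}, \citet{GG:19} and \citet{HM:20}.

The closest earlier proofs are those of \citet{WH:12} for Poisson data and of \citet[Theorem 6]{DH:14} for i.i.d.\ data; see \citet{HW:16} for a survey. They control the error of the log-likelihood uniformly over all candidates. A composition theorem for fractional Sobolev spaces places the shifted log-densities in a ball of $H^s$. The expected supremum of the noise over this ball is then estimated, a Talagrand-type inequality is applied, and the tail bounds are summed. Our proof needs neither the composition theorem nor concentration, and it makes no uniform estimate of the likelihood. We bound the error by the \emph{optimal value} of an auxiliary concave problem, and this value can be estimated from a single tangent. This uses the linearity of the Radon transform, while the earlier proofs also apply to nonlinear operators.

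Several of our tools are borrowed. \citet{GJN:17} observed that the optimal value of an empirical convex program is controlled by first order information at the population optimum. Comparing a likelihood estimator with the midpoint between itself and the truth is a standard device for convex models, see \citet{vdG:00}. The convexity hidden in a variational source condition is used in the duality arguments of \citet{Flemming:12}, and our treatment of $\lambda$ follows \citet{Grasmair:10} and \citet{WH:12}. The variance computation is familiar from kernel methods \citep{BM:02}. The covering argument is a one-step version of the bracketing of likelihood ratios in \citet{WS:95}.

Section \ref{sec:method} defines the estimator. Section \ref{sec:convergence} contains the assumptions and results, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendix \ref{sec:proofs}.

\section{Method}\label{sec:method}

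We use the normalized observations $Z_i=(\bTheta_i,S_i)=(\bX_i,Y_i)/\|\bX_i\|$. The direction $\bTheta_i$ lies on an open hemisphere. We identify it with its last $d$ coordinates, so that $Z_i\in\R^{d+1}$. If the coefficients have density $f$, the conditional density of $S$ given $\bTheta=\btheta$ is the Radon transform
\[
(Tf)(\btheta,\tau)=\int_{\bb^\top\btheta=\tau}f(\bb)\,d\mu_d(\bb),
\]
where $\mu_d$ is surface measure on the hyperplane.

Let $D\subset\R^{d+1}$ be a bounded domain that contains $Z_i$ almost surely. Let $\nu$ be the product of the law of $\bTheta$ and Lebesgue measure on $\R$, restricted to $D$. Then $\nu$ is finite, $Z_i$ has $\nu$-density $Tf_\bbeta$, and $\int Tf\,d\nu\le1$ for every density $f$. For a fixed offset $\sigma\ge0$ we put
\[
h_f=Tf+\sigma,\qquad g=h_{f_\bbeta},\qquad
Q_n=\frac1n\sum_{i=1}^n\delta_{Z_i}+\sigma\nu,\qquad dQ=g\,d\nu .
\]
We write $Q\varphi$ for $\int\varphi\,dQ$, and likewise for $Q_n$. Thus $\E[Q_n\varphi]=Q\varphi$. Given a convex set $B$ of probability densities, a penalty $\calR:B\to\R$ and $\alpha>0$, the estimator is
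\begin{equation}\label{eqn:method}
\hat f_\alpha\in\argmin_{f\in B}\ \big\{-Q_n\ln h_f+\alpha\calR(f)\big\}.
\end{equation}
The population version of the data term is the Kullback-Leibler divergence
\[
\KL(g;h_f)=Q\ln(g/h_f)\ \ge\ \int(g-h_f)\,d\nu\ \ge\ 0 .
\]

For $\sigma=0$ the term $Q_n\ln h_f$ is the average log-likelihood, and \eqref{eqn:method} is the estimator of \citet{DMR:21}. For $\sigma>0$, when the $Tf$ have all their mass in $D$, it is the shifted estimator of \citet{WH:12} and \citet{DH:14} with reference measure $\nu$. As in those two papers, existence is a separate question: our bounds hold for every measurable choice of a minimizer.

\section{Convergence rates}\label{sec:convergence}

\subsection{Assumptions}

The assumptions are numbered as in \citet{DMR:21}.

\begin{assump}\label{as:model}
The observations are i.i.d.\ from model \eqref{eqn:model}, and $f_\bbeta$ belongs to the convex set of densities $B\subset L^1(\R^{d+1})$. The set $D$ is a bounded Lipschitz domain, and $T(B)$ is a bounded subset of $H^s(D)$ for some $s>\frac{d+1}2$.
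\end{assump}

\begin{assump}\label{as:R}
The penalty $\calR$ is a convex real-valued functional on $B$.
\end{assump}

We do not need lower semi-continuity of $\calR$. \citet{DMR:21} write the Sobolev condition as $T:B\to H^s(D)$. Boundedness of the image is required by the theorem they cite \citep[Assumption 3]{WH:12}, and it is automatic if $B$ is closed in $L^1$.\footnote{The sets $B_k=\{f\in B:\|Tf\|_{H^s}\le k\}$ cover $B$. They are closed, since $T:L^1\to L^1(D)$ is continuous and balls of $H^s(D)$ are weakly compact. By Baire's theorem some $B_k$ contains all points of $B$ within distance $2r$ of some $f_0\in B$, where $0<r\le1$. Then $f_0+r(f-f_0)\in B_k$ for every $f\in B$, so $\|Tf-Tf_0\|_{H^s}\le 2k/r$.} It cannot simply be omitted. For example, the likelihood is unbounded on the set of all smooth densities supported in a ball, so a bounded penalty yields no estimator there.

By Sobolev's embedding, elements of $H^s(D)$ are continuous and satisfy $\|u\|_\infty\le\kappa\|u\|_{H^s}$ for a constant $\kappa$. We always use the continuous version of $Tf$. It is a version of the conditional density on every fibre of $D$, because the law of $\bb^\top\btheta$ depends weakly continuously on $\btheta$. We denote the diameter of $T(B)$ in $H^s(D)$ by $L$.

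For a subgradient $f_\bbeta^*\in\partial\calR(f_\bbeta)$, the error is measured by the Bregman distance
\[
\Br(f,f_\bbeta)=\calR(f)-\calR(f_\bbeta)-\langle f_\bbeta^*,f-f_\bbeta\rangle\ \ge\ 0 .
\]

\begin{assump}[Variational Source Condition]\label{as:vsc}
For some $f^*_\bbeta\in\partial\calR(f_\bbeta)$, some $c\in(0,1]$ and some concave increasing $\lambda:[0,\infty)\to[0,\infty)$ with $\lambda(0)=0$,
\[
c\,\Br(f,f_\bbeta)\le\calR(f)-\calR(f_\bbeta)+\lambda\big(\KL(g;h_f)\big)\qquad\text{for all }f\in B.
\]
\end{assump}

Requiring $c\le1$ loses nothing, since the inequality remains true when $c$ is decreased.

\subsection{Convergence Rate Results}

Our main result is the following non-asymptotic form of \eqref{eqn:claim}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:model}--\ref{as:vsc} hold, and suppose that
\begin{itemize}
\item[(i)] $\sigma>0$, or more generally $V:=\int_{\{g>0\}}g^{-1}\,d\nu<\infty$; or
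\item[(ii)] $\sigma=0$ and $s\ge d+1$.
\end{itemize}
There is a constant $C$ such that, for every $n$ and every $\alpha>0$ with
\begin{equation}\label{eqn:rule}
\alpha^{-1}\in-\partial(-\lambda)\left(\frac1{\sqrt n}\right),
\end{equation}
we have
\[
\E\big[\Br(\hat f_\alpha,f_\bbeta)\big]\le\frac{2\max(1,C)}{c}\,\lambda\left(\frac1{\sqrt n}\right).
\]
In case (i) one can take $C=2\kappa L\sqrt V$.
\end{thm}

Sobolev's embedding is the only fact about $H^s$ used in case (i). Since $V\le\nu(D)/\sigma$, the constant grows at most like $\sigma^{-1/2}$ as $\sigma\to0$. The corresponding factor in \citet[Corollary 4.2]{WH:12} is $\sigma^{-\lfloor s\rfloor-1}$. For $\calR=\|\cdot\|_{H^a}^2$ and $\lambda(x)=x^\mu$ the theorem reads $\E\|\hat f_\alpha-f_\bbeta\|_{H^a}^2=\mathcal O(n^{-\mu/2})$, which is the form in which \citet{DMR:21} apply it.

Case (ii) goes beyond the earlier proofs, because it allows the data density to vanish in any way. Its proof gives a rate for every $s>\frac{d+1}2$, and improves on Theorem \ref{thm:main} when $s>d+1$.

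\begin{thm}\label{thm:nooffset}
Let Assumptions \ref{as:model}--\ref{as:vsc} hold with $\sigma=0$, and put $\varepsilon_n=n^{-s/(s+d+1)}$. If $\alpha^{-1}\in-\partial(-\lambda)(\varepsilon_n)$, then
\[
\E\big[\Br(\hat f_\alpha,f_\bbeta)\big]=\mathcal O\big(\lambda(\varepsilon_n)\big).
\]
\end{thm}

The last result shows that Assumptions \ref{as:model}--\ref{as:vsc} alone do not imply \eqref{eqn:claim}.

\begin{thm}\label{thm:counter}
Let $d\ge1$, $\sigma=0$, $\frac{d+1}2<s<\frac{d+2}2$ and $s-\frac d2<\gamma<1$. There are a design density, a compact set $B$, a density $f_\bbeta$ and a continuous penalty $\calR$ such that Assumptions \ref{as:model}--\ref{as:vsc} hold with $c=1$ and every index function $\lambda$, problem \eqref{eqn:method} has a minimizer, and every choice of minimizer satisfies
\[
\E\big[\Br(\hat f_\alpha,f_\bbeta)\big]\ge c'\,\frac{n^{-\gamma/(1+\gamma)}}{\ln n}
\qquad\text{for all }n\ge2,\ 0<\alpha\le1,
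\]
with a constant $c'>0$.
\end{thm}

To contradict \eqref{eqn:claim}, take $\lambda(x)=x^\mu/\mu$ with $\frac{2\gamma}{1+\gamma}<\mu\le1$. Rule \eqref{eqn:rule} gives $\alpha=n^{-(1-\mu)/2}\le1$, and the lower bound is not $\mathcal O(n^{-\mu/2})$. In the example $f_\bbeta$ has many light components, and one observation can make the estimator double the weight of such a component. The design density is unbounded near the origin, which the assumptions permit.

\section{Conclusion}\label{sec:conclusion}

For a linear operator, a variational source condition bounds the optimal value of a concave population problem. The Bregman error of the estimator is bounded by the value of the empirical version of that problem. Comparing the two values takes one tangent and one variance, and this gives the rate $\lambda(n^{-1/2})$ for every positive offset. The offset can be dropped for $s\ge d+1$, but not in general for $s<\frac{d+2}2$. The exact threshold remains to be determined.

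\begin{thebibliography}{}

\bibitem[Bartlett and Mendelson(2002)]{BM:02}
Bartlett, P.~L. and Mendelson, S. (2002).
\newblock Rademacher and Gaussian complexities: risk bounds and structural results.
\newblock {\em J. Mach. Learn. Res.}, 3:463--482.

\bibitem[Beran et~al.(1996)]{Beran1996}
Beran, R., Feuerverger, A., and Hall, P. (1996).
\newblock On nonparametric estimation of intercept and slope distributions in random coefficient regression.
\newblock {\em Ann. Statist.}, 24(6):2569--2592.

\bibitem[Beran and Hall(1992)]{Beran1992}
Beran, R. and Hall, P. (1992).
\newblock Estimating coefficient distributions in random coefficient regressions.
\newblock {\em Ann. Statist.}, 20(4):1970--1984.

\bibitem[Birman and Solomjak(1967)]{BS:67}
Birman, M.~\v{S}. and Solomjak, M.~Z. (1967).
\newblock Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$.
\newblock {\em Math. USSR-Sb.}, 2(3):295--317.

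\bibitem[Dunker and Hohage(2014)]{DH:14}
Dunker, F. and Hohage, T. (2014).
\newblock On parameter identification in stochastic differential equations by penalized maximum likelihood.
\newblock {\em Inverse Problems}, 30(9):095001.

\bibitem[Dunker et~al.(2021)]{DMR:21}
Dunker, F., Mendoza, E., and Reale, M. (2021).
\newblock Regularized maximum likelihood estimation for the random coefficients model.
\newblock arXiv:2104.08402.

\bibitem[Edmunds and Triebel(1996)]{ET:96}
Edmunds, D.~E. and Triebel, H. (1996).
\newblock {\em Function Spaces, Entropy Numbers, Differential Operators}.
\newblock Cambridge University Press.

\bibitem[Flemming(2012)]{Flemming:12}
Flemming, J. (2012).
\newblock {\em Generalized Tikhonov Regularization and Modern Convergence Rate Theory in Banach Spaces}.
\newblock Shaker Verlag, Aachen.

\bibitem[Gaillac and Gautier(2019)]{GG:19}
Gaillac, C. and Gautier, E. (2019).
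\newblock Adaptive estimation in the linear random coefficients model when regressors have limited variation.
\newblock arXiv:1905.06584.

\bibitem[Grasmair(2010)]{Grasmair:10}
Grasmair, M. (2010).
\newblock Generalized Bregman distances and convergence rates for non-convex regularization methods.
\newblock {\em Inverse Problems}, 26(11):115014.

\bibitem[Guigues et~al.(2017)]{GJN:17}
Guigues, V., Juditsky, A., and Nemirovski, A. (2017).
\newblock Non-asymptotic confidence bounds for the optimal value of a stochastic program.
\newblock {\em Optim. Methods Softw.}, 32(5):1033--1058.

\bibitem[Hoderlein et~al.(2010)]{hoderlein2010}
Hoderlein, S., Klemel{\"a}, J., and Mammen, E. (2010).
\newblock Analyzing the random coefficient model nonparametrically.
\newblock {\em Econometric Theory}, 26(3):804--837.

\bibitem[Hohage and Werner(2016)]{HW:16}
Hohage, T. and Werner, F. (2016).
\newblock Inverse problems with Poisson data: statistical regularization theory, applications and algorithms.
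\newblock {\em Inverse Problems}, 32(9):093001.

\bibitem[Holzmann and Meister(2020)]{HM:20}
Holzmann, H. and Meister, A. (2020).
\newblock Rate-optimal nonparametric estimation for random coefficient regression models.
\newblock {\em Bernoulli}, 26(4):2790--2814.

\bibitem[van~de Geer(2000)]{vdG:00}
van~de Geer, S. (2000).
\newblock {\em Empirical Processes in M-Estimation}.
\newblock Cambridge University Press.

\bibitem[Werner and Hohage(2012)]{WH:12}
Werner, F. and Hohage, T. (2012).
\newblock Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data.
\newblock {\em Inverse Problems}, 28(10):104004.

\bibitem[Wong and Shen(1995)]{WS:95}
Wong, W.~H. and Shen, X. (1995).
\newblock Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\newblock {\em Ann. Statist.}, 23(2):339--362.

\end{thebibliography}

\appendix
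\section{Proofs}\label{sec:proofs}
\subsection{Proofs of Section \ref{sec:convergence}}

We write $\hat f=\hat f_\alpha$. Quotients are taken on the set $\{g>0\}$, which carries $Q$ and, almost surely, $Q_n$.

\begin{proof}[Proof of Theorem \ref{thm:main}, case (i)]
Put $\delta=n^{-1/2}$. For $f\in B$ define
\[
\bar f=\frac{f+f_\bbeta}2,\qquad
w_f=\frac{h_f-g}{h_f+g},\qquad
\Phi(f)=\calR(f)-\calR(f_\bbeta)-c\,\Br(f,f_\bbeta).
\]
Then $h_f/h_{\bar f}=1+w_f$ and $g/h_{\bar f}=1-w_f$. The functional $\Phi$ vanishes at $f_\bbeta$. It is convex, being $(1-c)\calR$ plus an affine functional.

\medskip\noindent
\emph{Step 1: comparison with the midpoint.}
For $f=\hat f$, convexity of $\calR$ and minimality in \eqref{eqn:method} give
\[
\tfrac\alpha2\big(\calR(f)-\calR(f_\bbeta)\big)\le\alpha\big(\calR(f)-\calR(\bar f)\big)\le Q_n\ln(1+w_f).
\]
Subtracting $\frac\alpha2\Phi(\hat f)$, we get
\begin{equation}\label{eqn:basic}
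\tfrac{\alpha c}2\,\Br(\hat f,f_\bbeta)\le M:=Q_n\ln(1+w_{\hat f})-\tfrac\alpha2\Phi(\hat f).
\end{equation}
We compare $M$ with the supremum $G^*$ over $B$ of the deterministic functional
\[
G(f)=Qw_f-\tfrac\alpha2\Phi(f).
\]
Let $f\in B$ and $K=\KL(g;h_{\bar f})$. Then $K=Q\ln(1-w_f)\le-Qw_f$. Convexity and Assumption \ref{as:vsc} give $-\frac12\Phi(f)\le-\Phi(\bar f)\le\lambda(K)$. Hence $G(f)\le\alpha\lambda(K)-K$. Rule \eqref{eqn:rule} says that $x\mapsto\alpha\lambda(x)-x$ is maximal at $\delta$, so
\[
0=G(f_\bbeta)\le G^*\le\alpha\lambda(\delta)-\delta .
\]
In particular $G^*+C\delta\le\max(1,C)\,\alpha\lambda(\delta)$. By \eqref{eqn:basic} it remains to show
\begin{equation}\label{eqn:goal}
\E[M]\le G^*+C\delta .
\end{equation}

\medskip\noindent
\emph{Step 2: one tangent.}
Fix $t\in(0,1)$ and a deterministic $f_0\in B$ with $G(f_0)\ge G^*-t^2$. On $x\ge0$ the function $x\mapsto\frac{x-g}{x+g}$ has derivative $2g/(x+g)^2$, and its second derivative lies in $[-4/g^2,0]$. Put $\psi=2g/(h_{f_0}+g)^2\le2/g$. For $f\in B$ and $u=Tf-Tf_0$, Taylor's formula gives
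\begin{equation}\label{eqn:taylor}
\psi u-2u^2/g^2\le w_f-w_{f_0}\le\psi u .
\end{equation}
Apply the left inequality to $f_t=f_0+t(f-f_0)\in B$. Since $\Phi$ is convex and $Q(u^2/g^2)\le\kappa^2L^2V$,
\[
t^2\ge G(f_t)-G(f_0)\ge t\Big(Q(\psi u)-\tfrac\alpha2\Phi(f)+\tfrac\alpha2\Phi(f_0)\Big)-2t^2\kappa^2L^2V .
\]
With $C_1=1+2\kappa^2L^2V$ this means
\[
-\tfrac\alpha2\Phi(f)\le-\tfrac\alpha2\Phi(f_0)-Q(\psi u)+C_1t\qquad\text{for all }f\in B.
\]
Take $f=\hat f$ and $\hat u=T\hat f-Tf_0$. Using $\ln(1+w)\le w$ and the right inequality in \eqref{eqn:taylor}, we obtain
\begin{equation}\label{eqn:linear}
M\le\Big(Q_nw_{f_0}-\tfrac\alpha2\Phi(f_0)\Big)+(Q_n-Q)(\psi\hat u)+C_1t .
\end{equation}
The first term has expectation $G(f_0)\le G^*$.

\medskip\noindent
\emph{Step 3: one variance.}
Let $k_z\in H^s(D)$ represent evaluation at $z$, so that $u(z)=\langle k_z,u\rangle_{H^s}$ and $\|k_z\|_{H^s}\le\kappa$. The random vectors $\eta_i=\psi(Z_i)k_{Z_i}$ are i.i.d., and $\E\|\eta_i\|_{H^s}^2\le\kappa^2Q(\psi^2)\le4\kappa^2V$. Their centered mean $\xi=\frac1n\sum_i(\eta_i-\E\eta_i)$ therefore satisfies $\E\|\xi\|_{H^s}^2\le4\kappa^2V/n$. Moreover,
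\[
(Q_n-Q)(\psi\hat u)=\langle\xi,\hat u\rangle_{H^s}\le L\|\xi\|_{H^s}.
\]
Taking expectations in \eqref{eqn:linear} and letting $t\to0$ proves \eqref{eqn:goal} with $C=2\kappa L\sqrt V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, case (ii), and of Theorem \ref{thm:nooffset}]
Step 1 used neither condition (i) nor the value of $\delta$, only that $\alpha^{-1}\in-\partial(-\lambda)(\delta)$. Put $\varepsilon=\varepsilon_n$, and note that $\varepsilon\le n^{-1/2}$ if $s\ge d+1$. For both claims it thus suffices to prove $\E[M]\le G^*+C\varepsilon$ when $\sigma=0$. In this case $Q$ is the law of $Z_i$.

We use the classical entropy bound of \citet{BS:67}, see also \citet[Section 3.3]{ET:96}. If $D\subset\R^{d+1}$ is a bounded Lipschitz domain and $s>\frac{d+1}2$, then each bounded subset of $H^s(D)$ contains an $\varepsilon$-net for the supremum norm with $N\le\exp(A\varepsilon^{-(d+1)/s})$ elements, where $A$ does not depend on $\varepsilon\in(0,1]$. For our $\varepsilon$ this reads $\ln N\le An\varepsilon$.

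Add $\varepsilon$ to the elements of such a net of $T(B)$. This gives positive functions $u_1,\ldots,u_N$ such that each $f\in B$ has an index $j$ with $h_f\le u_j\le h_f+2\varepsilon$. Put $r_j=2u_j/(u_j+g)$. The function $x\mapsto2x/(x+g)$ increases with slope at most $2/g$, so for this index
\[
1+w_f\le r_j\le1+w_f+4\varepsilon/g .
\]
Consequently $\ln Qr_j\le Qr_j-1\le Qw_f+4\varepsilon\nu(D)$, and
\[
Q_n\ln(1+w_f)-\tfrac\alpha2\Phi(f)\le Q_n\ln\frac{r_j}{Qr_j}+G(f)+4\varepsilon\nu(D).
\]
For $f=\hat f$ this yields
\[
M\le\frac1n\ln\Bigg(\sum_{j=1}^N\prod_{i=1}^n\frac{r_j(Z_i)}{Qr_j}\Bigg)+G^*+4\varepsilon\nu(D).
\]
Each product has expectation one. By Jensen's inequality,
\[
\E[M]\le\frac{\ln N}n+G^*+4\varepsilon\nu(D)\le G^*+\big(A+4\nu(D)\big)\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Put $a=s-\frac d2$, so that $\frac12<a<\gamma<1$. Below, $C$ denotes constants that do not depend on $v$, $j$, $k$, $n$ or $\alpha$.

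\medskip\noindent
\emph{Construction.}
The widths $\rho_k=1/(k\ln^2(k+2))$, $k\ge1$, are less than one and summable. So there is a bounded sequence $(y_k)$ for which the intervals $I_k=(y_k-3\rho_k,y_k+3\rho_k)$ are disjoint. Let $\phi$ and $q$ be smooth probability densities with compact support in the open unit balls of $\R$ and $\R^d$. Put $\phi_k(y)=\rho_k^{-1}\phi((y-y_k)/\rho_k)$.

For $k\ge2$ let $m_k=\frac18k^{-1-\gamma}$, so that $\sum_{k\ge2}m_k<\frac14$. For $v\in\prod_{k\ge2}[0,2m_k]$ put $v_1=1-\sum_{k\ge2}v_k\ge\frac12$ and
\[
p_v=\sum_{k\ge1}v_k\phi_k,\qquad f_v(b_0,b)=p_v(b_0)\,q(b),\qquad (b_0,b)\in\R\times\R^d .
\]
Let $B$ be the set of all $f_v$. It is convex and compact in $L^1$. Take $f_\bbeta=f_m$ and
\[
\calR(f_v)=\|f_v-f_\bbeta\|_{L^1}=\sum_{k\ge1}|v_k-m_k| .
\]
With $f^*_\bbeta=0$ the Bregman distance equals $\calR$. Hence Assumption \ref{as:R} holds, and Assumption \ref{as:vsc} holds with $c=1$ and any $\lambda$. Let $X=(X_1,\ldots,X_d)$ be rotation invariant with $\mathbb P(|X|\le t)=1/\ln(e/t)$ for $0<t\le1$. This law has a Lebesgue density.

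\medskip\noindent
\emph{Verification of Assumption \ref{as:model}.}
Let $p_{v,j}$ be the part of the sum $p_v$ with $2^j\le k<2^{j+1}$. The supports of the $\phi_k$ are disjoint and $v_k\le k^{-1-\gamma}$. Thus, for $l=0,1$,
\[
\|p_{v,j}\|_{H^l}^2\le C\sum_{2^j\le k<2^{j+1}}v_k^2\rho_k^{-1-2l}\le C(j+1)^6\,2^{2j(l-\gamma)} .
\]
The inequality $\|\cdot\|_{H^a}\le\|\cdot\|_{L^2}^{1-a}\|\cdot\|_{H^1}^a$ now gives
\[
\|p_v\|_{H^a}\le C\sum_{j\ge0}(j+1)^3\,2^{j(a-\gamma)}\le C .
\]

Under $f_v$ the conditional density of $Y$ given $X=x$ is
\[
F_v(x,y)=\int p_v(y-x^\top b)\,q(b)\,db .
\]
Its Fourier transform in $y$ is $\calF p_v(\omega)\,\calF q(\omega x)$. Since $|\calF p_v|\le1$, the frequencies $|\omega|\le1$ contribute a smooth function, each of whose derivatives is bounded uniformly in $v$. The remainder has Fourier transform in $(x,y)$ equal to
\[
(2\pi)^d\,|\omega|^{-d}\,q(-\zeta/\omega)\,\calF p_v(\omega)\,\mathbf 1\{|\omega|>1\},
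\]
where $\zeta$ is dual to $x$. This vanishes unless $|\zeta|\le|\omega|$. Integrating first in $\zeta$, we bound the squared $H^s(\R^{d+1})$ norm of the remainder by
\[
C\int_{|\omega|>1}|\omega|^{2s-d}\,|\calF p_v(\omega)|^2\,d\omega\le C\|p_v\|_{H^a}^2\le C .
\]
So the $F_v$ are uniformly bounded in $H^s$ on every ball.

Choose $\tau_0$ such that all $f_v$ are supported in $\{\|\bb\|<\tau_0\}$. With $\bx=(1,x)$, let $D$ be the cylinder of all $(\bx/\|\bx\|,\tau)$ with $|x|<2$ and $|\tau|<\tau_0$. We have
\[
Tf_v(\bx/\|\bx\|,\tau)=\|\bx\|\,F_v(x,\|\bx\|\tau).
\]
Near $\overline D$ this is a smooth change of variables followed by multiplication with a smooth function. Hence $T(B)$ is bounded in $H^s(D)$.

Since $m_k/\rho_k\to0$, the map $v\mapsto p_v$ is continuous from the product topology to the supremum norm. The objective in \eqref{eqn:method} is therefore lower semi-continuous on a compact set, and a minimizer exists.

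\medskip\noindent
\emph{Lower bound.}
Let $k>k_n:=n^{1/(1+\gamma)}$, so that $nm_k<\frac18$. Let $E_k$ be the event that some observation has $|\beta_0-y_k|<\rho_k$ and $|X|\le\rho_k$. A single observation has this property with probability $\pi_k=m_k/\ln(e/\rho_k)\le1/n$. Thus
\[
\mathbb P(E_k)=1-(1-\pi_k)^n\ge n\pi_k/2 .
\]
For such an observation $Y-X^\top b\in I_k$ whenever $|b|\le1$. Its likelihood factor is therefore a constant multiple of $v_k$.

We claim that on $E_k$, almost surely, every minimizer $f_v$ has $v_k=2m_k$. The objective is finite at $f_\bbeta$, so $v_k>0$. Suppose that $v_k<2m_k$, and move a small mass $t$ from $v_1$ to $v_k$. The likelihood factor just described is multiplied by $1+t/v_k$. Every other factor is a linear form in $(v_j)_{j\ge1}$ with nonnegative coefficients, so it is multiplied by at least $1-t/v_1\ge1-2t$. The term $\alpha\calR$ grows by at most $2t$. Hence the objective changes by at most
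\[
-\frac1n\ln\Big(1+\frac t{v_k}\Big)-\ln(1-2t)+2t=\Big(4-\frac1{nv_k}\Big)t+\mathcal O(t^2).
\]
This is negative for small $t$ because $nv_k<\frac14$, which proves the claim.

There are at least $k_n/2$ integers $k$ in $(k_n,2k_n]$. Each satisfies $m_k\ge1/(32n)$ and $\ln(e/\rho_k)\le C\ln n$. We conclude that
\[
\E\big[\Br(\hat f,f_\bbeta)\big]=\E\big[\calR(\hat f)\big]\ge\sum_{k_n<k\le2k_n}m_k\,\frac{n\pi_k}2\ge c'\frac{k_n}{n\ln n}=c'\,\frac{n^{-\gamma/(1+\gamma)}}{\ln n}.\qedhere
\]
\end{proof}

\end{document}
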